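# Weisfeiler–Leman's margin exponent: How much more expressivity matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 1-dimensional Weisfeiler–Leman algorithm (1-WL) identifies almost all graphs, so distinguishing power cannot explain why stronger architectures help on typical inputs. The margin has been proposed as a finer measure. We determine the best margin that message passing can achieve on a natural family of tasks. Label a uniformly random $n$-vertex graph by the sign of its centered count of a connected pattern $F$. Then the optimal normalized margin is $n^{-\mathsf{fvs}(F)/2+o(1)}$, where $\mathsf{fvs}(F)$ is the feedback vertex number. The upper bound holds for embeddings of any dimension whose coordinates are computed by message-passing graph neural networks (MPNNs) with $n^{o(1)}$ bits per vertex, arbitrary aggregation and update functions, and neighbor dropout at a rate as small as $n^{-o(1)}$. A second version needs no dropout and covers real-valued MPNNs with analytic activations. Anonymous MPNNs attain the bound. For subgraph networks with $s$ marked vertices, $\mathsf{fvs}(F)$ is replaced by $\max\{\mathsf{fvs}(F)-s,0\}$. This gives a strict margin hierarchy among architectures that distinguish essentially the same graphs.

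## 1 Introduction

MPNNs distinguish no more graphs than 1-WL [18, 27]. This fact has led to many stronger architectures, such as subgraph networks, which run an MPNN once for each way of marking a few vertices [23]. However, 1-WL already identifies almost all graphs [2], and it separates nearly all graphs in common benchmarks [29]. On such data, a stronger architecture has almost nothing left to distinguish.

Franks, Morris, Velingker, and Geerts [6] proposed comparing architectures by their margin. They proved VC dimension bounds of order $r^2/\lambda^2$ for Weisfeiler–Leman kernels with radius $r$ and margin $\lambda$. They also built examples in which subgraph information creates, enlarges, or shrinks a margin. When 1-WL distinguishes the data, these examples compare specific feature maps, and a better message-passing embedding might close the gap. *What is the largest margin that message passing can achieve, and by how much does added expressivity raise it?*

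**Present work.** We answer both questions, up to factors $n^{o(1)}$, for pattern counts in the uniform random graph. The answer depends only on $f=\mathsf{fvs}(F)$, the least number of vertices whose deletion turns $F$ into a forest.

First, we show that a narrow MPNN with a little dropout has correlation at most $n^{-f/2+o(1)}$ with the centered count of $F$, whatever its weights. Second, we deduce that the smallest possible value of $r^2/\lambda^2$ is $n^{f+o(1)}$, and that each marked vertex removes exactly one factor $n$. Third, we obtain the same margin exponent for analytic MPNNs without any noise. Finally, we show that $n^{f+o(1)}$ is also the number of steps that stochastic gradient descent needs on the best message-passing embedding.

*Thus, expressivity has an exactly computable benefit even on data where 1-WL is complete.*

### 1.1 Related work

**Expressivity and generalization.** Morris et al. [19] related the VC dimension of MPNNs to 1-WL. Following [6], Li et al. [13] and Maskey et al. [16] bounded the generalization gap through the geometry of an embedding and its alignment with the labels. These bounds do not determine the best margin available to a family of architectures. Kiani et al. [12] proved statistical-query lower bounds for classes of graph networks, whereas we study single, explicit targets.

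**Counting patterns.** Chen et al. [4] and Zhang et al. [28] studied which patterns an architecture can count on all graphs. Their impossibility results use indistinguishable pairs, which our distribution almost never produces. Random vertex features can estimate cycle counts [22] and implement color coding [1, 20]. Our construction combines color coding with conditioning on a cycle cutset [5]. Both ideas are classical; our contribution is the proof that their combination is optimal.

**Message passing on random inputs.** Montanari and Wein [17] and Jones and Pesenti [11] showed that cyclic terms are asymptotically negligible in polynomial iterations on random matrices. We find the optimal rate for every pattern, over much larger classes of networks. Loukas [15] related MPNNs to distributed computing. Chen and Grossman [3] proved broadcast lower bounds on directed random graphs, and raised undirected graphs and triangle counting as open directions. Our protocols run on undirected graphs, with a small amount of private noise.

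**Techniques.** Bounding margins by correlations is standard [14]. Girish et al. [8] used martingales and level-$k$ inequalities to study two-party protocols. Removing bias with complex Gaussian noise goes back to Stefanski [25]. The main new ingredient is Lemma 8, which bounds products of adaptive martingale increments in terms of induced forests.

## 2 Background

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L^p}$ for moment norms, $\mathrm{sd}$ for standard deviation, and $x_+=\max\{x,0\}$. Architectures may depend on $n$, which is sufficiently large. Constants may depend on the pattern.

**Graphs and patterns.** Let $G$ be uniform among the graphs on $V=[n]$, and let $N(u)$ be the neighborhood of $u$. For $u\ne v$, put $\chi_{uv}=1$ if $uv$ is an edge and $\chi_{uv}=-1$ otherwise. Put $\chi_{uu}=0$.

A *pattern* is a fixed graph $F$ without isolated vertices. Throughout, $k=|V(F)|$ and $f=\mathsf{fvs}(F)$. The largest induced forest of $F$ has $a(F)=k-f$ vertices. The *signed count* of $F$ is
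$$
\mathrm{sc}_F=\sum_{\alpha\colon V(F)\hookrightarrow V}\chi_\alpha,\qquad \chi_\alpha=\prod_{xy\in E(F)}\chi_{\alpha(x)\alpha(y)}.
$$
Up to scaling, this is the number of copies of $F$ minus its best affine prediction from the counts of proper subgraphs of $F$. It has mean zero and variance $\Theta(n^k)$. Put $S_F=\mathrm{sc}_F/\mathrm{sd}(\mathrm{sc}_F)$. For connected $F$, the variable $S_F$ converges in distribution to a standard normal [10]. The label of $G$ is $y=\operatorname{sign}(S_F)$, with $\operatorname{sign}(0)=1$.

**Margins.** Let $\phi(G)$ be a possibly randomized embedding into Euclidean space. Its *radius* is $r(\phi)=(\mathbb E\|\phi-\mathbb E\phi\|^2)^{1/2}$, which is at most the radius of any enclosing ball. Its *margin* is the usual soft margin for the squared hinge loss,
$$
\lambda_F(\phi)=\sup\Big\{1/\|w\| \;:\; \mathbb E\big(1-y(\langle w,\phi\rangle+b)\big)_+^2\le \tfrac14\ \text{ for some } b\Big\},
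$$
where $\sup\emptyset=0$. Section 4 treats hard margins of finite samples.

### 2.1 Message-passing graph neural networks

Under *dropout at rate* $\eta\in[0,1/2]$, each vertex $u$ receives a *view* $\tilde N(u)$, which omits each neighbor independently with probability $\eta$. Views are drawn once, independently for different vertices. This is a form of neighbor sampling [9].

A *$q$-bit tower* proceeds in at most $q$ rounds. In each round, every vertex $u$ publishes a message of prescribed length. The message is an arbitrary function of $u$, $\tilde N(u)$, and all messages from earlier rounds. Each vertex publishes at most $q$ bits in total. The output is an arbitrary real function of all messages. We borrow the word "tower" from [7].

An MPNN with $T$ layers, width $d$, and $b$ bits per coordinate is a $Tdb$-bit tower, since its vertices can publish their states. This includes arbitrary aggregation, update, and readout functions, attention, virtual nodes, and identifiers. Some bound on $q$ is necessary, because with $q=n$ the readout can see all views.

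A tower is *anonymous* if it is an MPNN with constant initial features, shared update functions, and only sums over views and over all vertices. For $\eta=0$, anonymous towers are no more expressive than 1-WL.

### 2.2 More expressive variants

An embedding is *$s$-marked* if each coordinate is a sum of at most $n^s$ towers with independent dropout. The model example is the subgraph embedding $\sum_{z\in V^s}\phi(G,z)$, where $\phi(G,z)$ is computed by an MPNN with the vertices of $z$ marked. A $0$-marked embedding is a *message-passing embedding*. The dimension is unrestricted, and different coordinates may use different networks.

## 3 How much more expressivity matters

All proofs are in the appendix.

### 3.1 Correlation bounds for MPNNs

We first bound what a single tower can know about a pattern.

**Theorem 1.** For every pattern $F$, there is a constant $C$ such that the output $h$ of every $q$-bit tower with dropout rate $\eta>0$ satisfies
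$$
|\mathbb E[S_Fh]|\le \Big(\frac{q\log n}{\eta}\Big)^{C}\,n^{-f/2}\,\mathrm{sd}(h).
$$

The proof differentiates the likelihood of the messages with respect to the edges of a copy of $F$. Each derivative is charged to one or both endpoints, which orients $F$. Summing over copies then produces a factor $\sqrt n$ for certain vertices of $F$. The time order of the messages forces these vertices to induce a forest.

The bound extends to sums of towers, with no restriction on their scales.

**Corollary 2.** Let $q,1/\eta=n^{o(1)}$. If $g$ is a linear combination of $M$ towers with independent dropout, then
$$
\mathbb E[S_Fg]^2\le M\,n^{-f+o(1)}\operatorname{Var}(g).
$$

### 3.2 The optimal margin

The following is our main result.

**Theorem 3.** Let $F$ be connected, fix $s\ge0$, and put $j=(f-s)_+$.

1. If $q,1/\eta=n^{o(1)}$, then every $s$-marked embedding satisfies
$$\lambda_F(\phi)\le n^{-j/2+o(1)}\,r(\phi).$$
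2. For every $\eta\in[0,1/2]$, some $s$-marked embedding with $q=\operatorname{polylog} n$ and dimension $O(n^j)$ satisfies
$$r(\phi)=O(1),\qquad \lambda_F(\phi)=\Omega(n^{-j/2}).$$
For $s=0$, its towers can be chosen anonymous, with $\|\phi\|\le\operatorname{polylog} n$.

### 3.3 MPNNs without dropout

We now consider noise-free networks in real arithmetic, with a fixed number $T$ of layers:
$$
h_v^{t}=U_t\Big(h_v^{t-1},\ \frac1{\sqrt n}\sum_u\chi_{uv}h_u^{t-1},\ \frac1n\sum_u h_u^{t-1}\Big),\qquad h=U_{T+1}\Big(\frac1{\sqrt n}\sum_v h_v^T\Big). \tag{1}
$$
The second argument is the centered neighborhood sum at its natural scale. The order-normalized sum $n^{-1}\sum_{u\in N(v)}h_u^{t-1}$ is a linear function of the three arguments.

We call (1) an *analytic MPNN of size* $\Lambda\ge2$ if the following conditions hold.

- The width, $|h|$, and the absolute values of all initial features are at most $\Lambda$.
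- The initial feature of $v$ is an arbitrary function of $v$ and of the edges meeting a fixed set $Z$ of at most $\Lambda$ *anchor* vertices.
- Each $U_t$ has a closed convex set $K_t$ of real arguments, from which it extends holomorphically to the complex $1/\Lambda$-neighborhood of $K_t$ in the maximum norm. The extension is bounded by $\Lambda$ in that norm.
- With probability $1-n^{-\omega(1)}$, all arguments passed to $U_t$ lie in $K_t$.

For example, perceptrons of constant depth with tanh, sigmoid, or sine activations qualify with $\Lambda=n^{o(1)}$ if their widths and weights are $n^{o(1)}$. In that case, $K_t$ is the whole space. For families of networks, we require the conditions uniformly.

**Theorem 4.** Every analytic MPNN of size $n^{o(1)}$ satisfies $|\mathbb E[S_Fh]|\le n^{-f/2+o(1)}$. Hence, if $F$ is connected, $h_1,\dots,h_M$ are such networks, and $\sum_i c_i^2\le1$, then $\phi=(c_ih_i)_i$ satisfies
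$$\lambda_F(\phi)\le n^{-f/2+o(1)}.$$
Some embedding of this form has $r(\phi)=O(1)$ and $\lambda_F(\phi)=\Omega(n^{-f/2})$.

**Implications of the results.** Up to factors $n^{o(1)}$, Theorem 3 gives the following optimal values of $r^2/\lambda^2$.

| Pattern | Message passing | One mark | Two marks |
|---|---|---|---|
| Tree | $1$ | $1$ | $1$ |
| Cycle | $n$ | $1$ | $1$ |
| $K_4$ | $n^2$ | $n$ | $1$ |
| $K_5$ | $n^3$ | $n^2$ | $n$ |

The clique $K_{s+3}$ separates $s$ marks from $s+1$ marks for every $s$. Supplying $S_F$ as a subgraph feature gives constant margin, so this feature is worth a factor $n^{f+o(1)}$.

The exponent is not determined by treewidth. A chain of $f$ disjoint triangles joined by edges has treewidth two and requires $r^2/\lambda^2\ge n^{f-o(1)}$. Moreover, by Corollary 2, the dimension in Theorem 3(2) is essentially optimal for linearly approximating $S_F$ from towers with independent dropout.

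## 4 Finite samples and gradient descent

In this section, $F$ is connected, $q,1/\eta=n^{o(1)}$, and $\phi$ is a message-passing embedding with $\|\phi\|\le R$. We first consider the hard margin used in [6].

**Corollary 5.** There are constants $c,N_0>0$ such that, with probability at least $9/10$ over $N\ge N_0$ independent examples, the margin $\lambda$ of every separating hyperplane satisfies
$$R^2/\lambda^2\ge c\min\{N,\ n^{f-o(1)}\}.$$

Thus, the quantity $R^2/(\lambda^2N)$ in margin-based generalization bounds cannot become small before $N\ge n^{f-o(1)}$.

The same threshold governs training. Stochastic gradient descent on the squared hinge loss starts at $w=0$ and repeats
$$
w\leftarrow w+2\gamma\,(1-y\langle w,\phi\rangle)_+\,y\phi,\qquad 0<\gamma\le\frac1{2R^2}.
$$

**Corollary 6.** For every such $\phi$, at least $n^{f-o(1)}$ steps are needed before an iterate, or an average of iterates, has population loss at most $1/4$. For the anonymous embedding of Theorem 3, $n^f\operatorname{polylog} n$ steps on fresh examples suffice in expectation.

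## 5 Limitations and future work

For arbitrary update functions, our proof needs dropout that is independent at the two ends of an edge. Without noise, it needs analyticity. The sharp exponent for noise-free ReLU networks remains open. Theorem 3 also assumes that the classifier is linear in the sum over marked copies.

Section 4 concerns margin-based guarantees and gradient descent. It does not bound the sample complexity of every learner, and no such bound is possible for a single known target. We do not treat sparse graphs, higher-order WL, or features counting patterns other than the target.

## 6 Conclusion

On uniformly random graphs, 1-WL distinguishes essentially everything, yet the best message-passing margin for a pattern count can be polynomially small. We showed that its exponent is half the feedback vertex number, and that each marked vertex improves the margin by a factor $\sqrt n$ until it is constant. For these tasks, this determines both when and how much marking helps.

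## A Proofs

### A.1 Fundamentals

Let $\psi_i$ be independent and centered, with $|\psi_i|\le K$. For $p\ge2$,
$$
\Big\|\sum_{|D|=l}c_D\prod_{i\in D}\psi_i\Big\|_{L^p}\le (K\sqrt p)^l\,\|c\|. \tag{2}
$$
For uniform signs, this is hypercontractivity [21, Theorem 9.21]. In general, choose independent signs $\varepsilon_i$ with $\mathbb E[K\varepsilon_i\mid\psi_i]=\psi_i$. They are uniform, and Jensen's inequality gives (2). Taking $p=c\log^2n$ with $c$ small shows that, for constant $K$ and $l\ge1$, the polynomial exceeds $(\log n)^l\|c\|$ in absolute value with probability $n^{-\omega(1)}$.

**Lemma 7.** Let $F$ be connected.

1. Every embedding satisfies $\lambda_F(\phi)\le4\|\mathbb E[S_F\phi]\|$.
2. If $\|\langle w,\phi\rangle-S_F\|_{L^2}\le1/200$, then $20w$ has squared hinge loss at most $1/10$, with $b=0$.

*Proof.* Suppose $g=\langle w,\phi\rangle+b$ has loss at most $1/4$. We have $S_Fg=|S_F|\,yg\ge|S_F|-|S_F|(1-yg)_+$. Since $\mathbb E|S_F|\to\sqrt{2/\pi}>3/4$, Cauchy–Schwarz gives
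$$\langle w,\mathbb E[S_F\phi]\rangle=\mathbb E[S_Fg]\ge\mathbb E|S_F|-\tfrac12\ge\tfrac14.$$
This proves the first claim. For the second, put $g=\langle w,\phi\rangle$. Then
$$(1-20yg)_+\le\mathbf 1[|S_F|<1/20]+20|g-S_F|.$$
The right side has $L^2$ norm at most $0.2+0.1+o(1)<10^{-1/2}$. ∎

### A.2 A forest bound for martingale increments

Fix disjoint sets $V_x\subseteq V$ for $x\in V(F)$. A map $\alpha$ is *colorful* if $\alpha(x)\in V_x$ for all $x$ in its domain. In this subsection, all maps are colorful.

**Lemma 8.** Let $x_1,\dots,x_m$ be distinct vertices of $F$. Let $D_i$ be a set of neighbors of $x_i$, such that every edge of $F$ equals $x_ix$ for some $i$ and some $x\in D_i$.

Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_m$ be $\sigma$-fields. Let $Z_i$ be an $\mathcal F_i$-measurable array with entries $Z_i[u,v]$, where $u\in V_{x_i}$ and $v\in\prod_{x\in D_i}V_x$. Assume the following.

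- Given $\mathcal F_{i-1}$, the rows $Z_i[u,\cdot]$ are independent and centered.
- The variable $b_i=\max_u\|Z_i[u,\cdot]\|$ has $L^{2^{k+1}}$ norm at most $B$, where $B\ge1$.

Then, for all constants $|c_\alpha|\le1$,
$$
\Big\|\sum_\alpha c_\alpha\prod_{i=1}^m Z_i[\alpha(x_i),\alpha(D_i)]\Big\|_{L^2}\le(CB\sqrt{\log n})^k\,n^{a(F)/2}.
$$

*Proof.* We remove the arrays in reverse order. Put
$$
O_i=\bigcup_{l>i}(\{x_l\}\cup D_l),\qquad D_i^{\rm old}=D_i\cap O_i,\qquad D_i^{\rm new}=D_i\setminus O_i.
$$
Thus, $O_m=\emptyset$ and $O_0=V(F)$. For a map $\beta$ on $O_i$, define
$$
W_i[\beta]=\sum_{\alpha\supseteq\beta}c_\alpha\prod_{l\le i}Z_l[\alpha(x_l),\alpha(D_l)].
$$
Then $W_m$ is the sum in the statement, and $W_0[\alpha]=c_\alpha$.

A *weight for $l$* is a nonnegative function $P_l(u,v)$ of $u\in V_{x_l}$ and $v\in\prod_{x\in D_l^{\rm old}}V_x$, with $\sum_vP_l(u,v)\le1$ for every $u$. For arrays $X$ indexed by maps on $O_i$, define
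$$
|X|_i^2=\sup_{P_{i+1},\dots,P_m}\ \sum_\beta X[\beta]^2\prod_{l>i}P_l\big(\beta(x_l),\beta(D_l^{\rm old})\big).
$$
This is a deterministic seminorm, monotone in the absolute values of the entries.

*Step 1: removing one array.* We claim that, for $2\le p\le2^k$,
$$
\big\||W_i|_i\big\|_{L^p}\le C\sqrt{\log n}\;\big\|b_i\,|W_{i-1}|_{i-1}\big\|_{L^p}. \tag{3}
$$
Suppose first that $x_i\notin O_i$. Then $W_i=\sum_{u\in V_{x_i}}X_u$, where
$$
X_u[\beta]=\sum_{v'}Z_i\big[u,(\beta(D_i^{\rm old}),v')\big]\,W_{i-1}[\beta,u,v'],
$$
and $v'$ ranges over maps on $D_i^{\rm new}$.

Given $\mathcal F_{i-1}$, the arrays $X_u$ are independent and centered. By symmetrization, we may insert independent uniform signs $\varepsilon_u$ at the cost of a factor two. For fixed $(X_u)$, Hoeffding's inequality and a union bound over at most $n^k$ entries show that
$$
\max_\beta\frac{|\sum_u\varepsilon_uX_u[\beta]|}{(\sum_uX_u[\beta]^2)^{1/2}}
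$$
has $L^p$ norm $O(\sqrt{\log n})$, where $0/0=0$. By monotonicity, it remains to bound the seminorm of the entrywise square function $(\sum_uX_u^2)^{1/2}$.

For every outcome, $P_i(u,v)=b_i^{-2}\sum_{v'}Z_i[u,(v,v')]^2$ is a weight for $i$. Cauchy–Schwarz gives
$$
X_u[\beta]^2\le b_i^2\,P_i\big(u,\beta(D_i^{\rm old})\big)\sum_{v'}W_{i-1}[\beta,u,v']^2.
$$
Multiply by any weights $P_{i+1},\dots,P_m$ and sum over $u$ and $\beta$. This yields
$$\Big|\big(\textstyle\sum_uX_u^2\big)^{1/2}\Big|_i\le b_i|W_{i-1}|_{i-1},$$
and hence (3).

If $x_i\in O_i$, there is no sum over $u$. The same Cauchy–Schwarz estimate, with $u=\beta(x_i)$, directly gives $|W_i|_i\le b_i|W_{i-1}|_{i-1}$.

Apply (3) and Hölder's inequality repeatedly, doubling $p$ each time. It remains to prove $|W_0|_0^2\le n^{a(F)}$.

*Step 2: summing the weights.* Call an arc $x_i\to x$ *old* if $x\in D_i^{\rm old}$ and *new* if $x\in D_i^{\rm new}$. Consider the digraph of old arcs on $V(F)$. Let $Q$ contain one vertex from each strongly connected component that has no incoming arc. Every vertex is reachable from $Q$. Hence, there is a spanning forest of old arcs directed away from the roots $Q$.

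Bound each $P_i$ by its marginal on the children of $x_i$ in this forest. Sum out these children, starting with the deepest parents. Each marginal sums to at most one, so only the images of the roots remain. Therefore, $|W_0|_0^2\le n^{|Q|}$.

*Step 3: the roots induce a forest.* No old arc joins two vertices of $Q$, since they lie in different components without incoming arcs. Thus, every edge of $F[Q]$ carries a new arc.

If $x_i\to x$ is new, then $i$ is the largest index with $x\in\{x_i\}\cup D_i$. So each vertex has at most one incoming new arc, and a new arc $x_i\to x_l$ has $l<i$. By the first property, a cycle in $F[Q]$ would be a directed cycle of new arcs. The second property excludes this. Hence, $|Q|\le a(F)$. ∎

### A.3 Local protocols

A *local protocol* has $T$ rounds. Given $G$ and all earlier rounds, the vertices publish independent messages. The density of the message of $u$ depends only on earlier messages and $N(u)$.

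For a fixed transcript, let $L_u^t(N)$ be the product of the densities of the first $t$ messages of $u$ when its neighborhood is $N$. The transcript then has density $\prod_uL_u^T(N(u))$. We require that $L_u^t(N)=0$ implies $L_u^t(N')=0$ for all $N'\subseteq N$. Define the *scores*
$$
\Gamma_u^t[D]=\sum_{D'\subseteq D}(-1)^{|D'|}\frac{L_u^t(N(u)\setminus D')}{L_u^t(N(u))}.
$$
The protocol has *score bound* $B\ge1$ if, conditionally on every $G$, the variable
$$\max_{u,\ t,\ 1\le l\le k}\big\|(\Gamma_u^t[D])_{|D|=l}\big\|$$
has $L^{2^{k+1}}$ norm at most $B$.

**Proposition 9.** Let $h$ be a function of the transcript of a local protocol with score bound $B$. For constants $|c_\alpha|\le1$,
$$
\Big|\mathbb E\Big[h\sum_{\alpha\text{ colorful}}c_\alpha\chi_\alpha\Big]\Big|\le(CBT\log n)^k\,n^{a(F)/2}\,\|h\|_{L^2}.
$$
The same bound holds for $|\mathbb E[h\,\mathrm{sc}_F]|$.

*Proof.* Put $H(G)=\mathbb E[h\mid G]$, and let $\tau_eH(G)=H(G-e)$. Averaging over the two values of $e$ shows that $\mathbb E[\chi_eH]=\mathbb E[(1-\tau_e)H]$. Applying this to each edge gives
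$$
\mathbb E[\chi_\alpha h]=\mathbb E\Big[\prod_{e\in\alpha(E(F))}(1-\tau_e)H\Big].
$$
On the density $\prod_uL_u^T$, we have $\tau_{uv}=\tau\tau'$, where $\tau$ deletes $v$ from the argument of $L_u^T$ and $\tau'$ deletes $u$ from the argument of $L_v^T$. Moreover,
$$1-\tau\tau'=(1-\tau)+(1-\tau')-(1-\tau)(1-\tau').$$
Expanding over all edges and dividing by the density, we obtain
$$
\mathbb E[\chi_\alpha h]=\sum_{\vec F}\pm\,\mathbb E\Big[h\prod_{x\in V(F)}\Gamma^T_{\alpha(x)}[\alpha(N^+(x))]\Big]. \tag{4}
$$
Here, $\vec F$ ranges over the ways of giving each edge one or both directions, and $N^+(x)$ is the out-neighborhood in $\vec F$. The sign depends only on $\vec F$.

Fix $\vec F$ and $G$. Vertices with $N^+(x)=\emptyset$ contribute the factor one. For $D\ne\emptyset$, the process $\Gamma_u^t[D]$ starts at zero. It is a martingale, since it is a linear combination of likelihood ratios. Its increment in round $t$ depends only on earlier rounds and the current message of $u$.

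Expand each remaining factor into its $T$ increments. This gives at most $T^k$ terms, each specified by a round $t_x$ for every vertex $x$ with $N^+(x)\neq\emptyset$. For one such term, list these vertices as $x_1,\dots,x_m$ in nondecreasing order of $t_x$. Put
$$D_i=N^+(x_i),\qquad Z_i[u,\cdot]=\Gamma_u^{t_{x_i}}-\Gamma_u^{t_{x_i}-1}.$$
Let $\mathcal F_{i-1}$ be generated by all rounds before $t_{x_i}$, together with the messages of $V_{x_1}\cup\dots\cup V_{x_{i-1}}$ in that round. Let $\mathcal F_m$ be generated by the whole transcript.

Lemma 8 applies conditionally on $G$, with $2B$ in place of $B$. Multiplying (4) by $c_\alpha$, summing, and applying Cauchy–Schwarz proves the first claim.

Finally, assign the vertices independently and uniformly to the classes $V_x$. Each injective map is colorful with probability $k^{-k}$. Averaging proves the second claim. ∎

### A.4 Upper bounds for towers

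*Proof of Theorem 1.* For a fixed transcript, let $\Omega_u^t$ be the set of views consistent with the first $t$ messages of $u$. Views are independent given $G$. So a tower is a local protocol, in which $L_u^t(N)$ is the probability that a random view of $N$ lies in $\Omega_u^t$. Every possible view of $N'\subseteq N$ is a possible view of $N$, as required.

Fix $G$. For $v\in N(u)$, put $\psi_v=1-\mathbf 1[v\notin\tilde N(u)]/\eta$. These variables are independent and centered, with $|\psi_v|\le1/\eta$. Deleting $D'\subseteq N(u)$ has the same effect on the view as conditioning on all of $D'$ being dropped. Therefore,
$$
\Gamma_u^t[D]=\mathbb E\Big[\prod_{v\in D}\psi_v\ \Big|\ \tilde N(u)\in\Omega_u^t\Big]\qquad(D\subseteq N(u)),
$$
where $\Omega_u^t$ is regarded as a fixed set. All other scores vanish.

Let $J=\max_u\log(1/L_u^T(N(u)))$. Since $\Omega_u^t\supseteq\Omega_u^T$, each conditioning event has probability at least $e^{-J}$. For a unit vector $(c_D)_{|D|=l}$, Hölder's inequality and (2), with $p=J+2$, give
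$$
\sum_Dc_D\Gamma_u^t[D]\le e^{J/p}(\sqrt p/\eta)^l\le e\,\big(\sqrt{J+2}/\eta\big)^l.
$$

To bound $J$, fix $u$ and all other views. The transcript is then determined by the $q$ bits of $u$. So there are at most $2^q$ possible transcripts, and each has conditional probability $L_u^T(N(u))$. Those with probability below $2^{-q}e^{-x}/n$ have total probability at most $e^{-x}/n$. A union bound over $u$ yields
$$\Pr[J>q+\log n+x]\le e^{-x}.$$
Hence, the score bound is $B=O((\sqrt{q+\log n}/\eta)^k)$. Apply Proposition 9 to $h-\mathbb Eh$, with $T\le q$, and divide by $\mathrm{sd}(\mathrm{sc}_F)=\Theta(n^{k/2})$. ∎

*Proof of Corollary 2.* For a pair $e$, let $Y_e$ record which endpoints see it as an edge. The value of $\chi_e$ is uncertain given $Y_e$ only if neither does. That event has probability $(1+\eta^2)/2$, and the conditional variance on it is $4\eta^2/(1+\eta^2)^2$. Since $\chi_e$ is binary, its squared maximal correlation with $Y_e$ is
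$$\operatorname{Var}(\mathbb E[\chi_e\mid Y_e])=1-\frac{2\eta^2}{1+\eta^2}\le1-\eta^2.$$
For independent pairs, the maximal correlation between the two sequences is the largest of the individual values [26]. Thus, every tower satisfies $\operatorname{Var}(\mathbb E[h\mid G])\le(1-\eta^2)\operatorname{Var}(h)$.

Absorb the coefficients into the outputs, so that $g=\sum_ih_i$. By conditional independence,
$$
\operatorname{Var}(g)\ge\sum_i\mathbb E\operatorname{Var}(h_i\mid G)\ge\eta^2\sum_i\operatorname{Var}(h_i)\ge\frac{\eta^2}{M}\Big(\sum_i\mathrm{sd}(h_i)\Big)^2.
$$
Now apply Theorem 1 to each $h_i$. ∎

*Proof of Theorem 3(1).* Apply Corollary 2 to each coordinate, with $M=n^s$, and sum. This gives $\|\mathbb E[S_F\phi]\|^2\le n^{s-f+o(1)}r(\phi)^2$. Cauchy–Schwarz also gives $\|\mathbb E[S_F\phi]\|\le r(\phi)$. Lemma 7(1) completes the proof. ∎

### A.5 The matching construction

We first show that anonymous towers can generate identifiers. Let $m=\lceil\log^2n\rceil$. Let $\mathrm{id}(v)\in\mathbb Z^m$ count the vertices of $\tilde N(v)$ by the residue of their view size modulo $m$. Two rounds of sum aggregation compute this vector.

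**Lemma 10.** For every $\eta\in[0,1/2]$, the vectors $\mathrm{id}(v)$ are distinct with probability $1-n^{-\omega(1)}$.

*Proof.* Fix $u\ne v$. For any other vertex $w$, put $d_w=|\tilde N(w)\setminus\{u,v\}|$. Call $w$ *useful* if it is adjacent to exactly one of $u,v$, and both endpoints see that edge. These events have probability at least $1/8$, independently of each other and of all $d_w$.

Split $V\setminus\{u,v\}$ into two halves. Condition on the edges and dropout inside the first half. Its variables $d_w$ are then independent shifts of binomial variables with $\Theta(n)$ trials and success probability in $[1/4,1/2]$. Their nontrivial Fourier coefficients modulo $m$ are $e^{-\Omega(n/m^2)}$, so each residue has probability at least $1/(2m)$. Hence, with probability $1-n^{-\omega(1)}$, every residue equals $d_w+1$ for some useful $w$.

Now reveal everything except which of $u,v$ is adjacent to each useful vertex. These choices are independent fair coins, and they change no view size outside $\{u,v\}$. Each contributes $\pm1$ to coordinate $d_w+1$ of $\mathrm{id}(u)-\mathrm{id}(v)$. Thus, the contribution of $V\setminus\{u,v\}$ takes any given value with probability at most $2^{-m}$. The contribution of $u$ and $v$ has at most $(m+1)^2$ possible values. Since $(m+1)^22^{-m}=n^{-\omega(1)}$, a union bound over pairs completes the proof. ∎

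*Proof of Theorem 3(2).* Split a minimum feedback vertex set as $X=X_0\,\dot\cup\,X_1$, with $|X_0|=j$ and $|X_1|\le s$. Give the vertices of $G$ independent random colors. Each color $x\in X_0$ has probability $1/n$, each $x\in V(F)\setminus X_0$ has probability $1/k$, and a dummy color takes the remainder. Let $V_x$ be the color classes.

Root each tree of $F-X$. Orient its edges from parent to child, orient edges between $F-X$ and $X$ toward $X$, and orient edges inside $X$ arbitrarily. Put
$$\theta=\frac2{1-\eta},\qquad \tilde\chi_{uv}=\theta\,\mathbf 1[v\in\tilde N(u)]-1.$$
Then $\mathbb E[\tilde\chi_{uv}\mid G]=\chi_{uv}$ and $|\tilde\chi_{uv}|\le3$ for $u\ne v$. Define
$$
h=n^{-(k-j)/2}\ \mathbf 1\big[|V_x|=1\text{ for all }x\in X_0\big]\sum_{\alpha\text{ colorful}}\ \prod_{x\to x'}\tilde\chi_{\alpha(x)\alpha(x')}. \tag{5}
$$
Terms with different tuples $z=\alpha(X_1)$ use independent views.

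*Computing one coordinate.* The terms with a fixed $z$ are computed by an MPNN with $z$ marked. Global sums check the indicator and the colors of $z$. The images of all vertices of $X$ are then unique. Working upward from the leaves, a vertex $v$ of color $x\notin X$ computes
$$
\mathrm{val}(v)=\prod_{x'\in X:\ x\to x'}\tilde\chi_{v\alpha(x')}\ \prod_{x'\text{ child of }x}\ \sum_{u\in V_{x'}}\tilde\chi_{vu}\,\mathrm{val}(u). \tag{6}
$$
Each factor is $\theta$ times a sum over the view, minus a global sum. The images of $X$ compute the factors for edges inside $X$ in the same way. The readout multiplies these factors by the sums of $\mathrm{val}$ over the root classes. All states are polynomials in $\theta$ of constant degree, with integer coefficients of size $n^{O(1)}$. So $O(\log n)$ bits suffice.

*Moments.* For a fixed injective $\alpha$, the probability that it is colorful and the indicator holds is
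$$n^{-j}k^{-(k-j)}(1-j/n)^{n-k}=\Theta(n^{-j}).$$
Hence, $\mathbb E[h\mid G]=\kappa S_F$ with $\kappa=\Theta(n^{-j/2})$.

For fixed colors, distinct terms of (5) are orthogonal, since some vertex pair occurs in only one of them. There are at most $n^{k-j}$ terms when the indicator holds. Therefore, $\mathbb Eh^2=O(1)$.

*The embedding.* Take $M=\lceil Cn^j\rceil$ copies $h_i$ with independent colors and dropout. Put
$$\phi=M^{-1/2}(h_1,\dots,h_M),\qquad w=\kappa^{-1}M^{-1/2}(1,\dots,1).$$
For a sufficiently large constant $C$,
$$
\mathbb E\|\phi\|^2=O(1),\qquad \mathbb E(\langle w,\phi\rangle-S_F)^2\le\frac{\mathbb Eh^2}{\kappa^2M}\le\frac1{5\cdot200^2}. \tag{7}
$$
By Markov's inequality, we can fix the colors so that $\mathbb E\|\phi\|^2=O(1)$ and the $L^2$ error is at most $1/200$. Since $\|w\|=1/\kappa$, Lemma 7(2) gives $\lambda_F(\phi)\ge\kappa/20$.

*The case $s=0$.* Before fixing the colors, make two changes. First, clip each $h_i$ at absolute value $(\log n)^{|E(F)|}$. Second, let each tower color $v$ by applying a random table to $\mathrm{id}(v)$. The table entries are independent and have the color distribution above.

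Given the graph and views, the colors are independent whenever the identifiers are distinct. By Lemma 10 and (2), the new embedding can be coupled with the old one so that they differ with probability $n^{-\omega(1)}$. Both are polynomially bounded, so (7) changes by $o(1)$. Fixing the tables by Markov's inequality gives anonymous towers with $\|\phi\|\le(\log n)^{|E(F)|}$. ∎

### A.6 Analytic MPNNs

*Proof of Theorem 4.* Fix $0<\delta<1/2$, and put $\sigma=n^{-\delta}$. We add noise that gives a small score bound while leaving the expected output essentially unchanged.

Let $\hat K_t$ be the closed complex $1/(2\Lambda)$-neighborhood of $K_t$, which is convex. Let $\hat U_t$ be the Euclidean projection onto $\hat K_t$, followed by the holomorphic extension of $U_t$. By Cauchy's estimates, $\hat U_t$ is $n^{o(1)}$-Lipschitz. It is also bounded by $\Lambda$.

Run (1) with the maps $\hat U_t$, adding $\sigma\zeta_v^t$ to the second argument at each vertex and layer. All real and imaginary parts of $\zeta$ are independent standard normals. Call the output $\hat h(G,\zeta)$.

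*Step 1: the bias is negligible.* With probability $1-n^{-\omega(1)}$, all noise-free arguments lie in the sets $K_t$, and the matrix $(\chi_{uv})$ has operator norm $O(\sqrt n)$. Fix such a graph. The linear maps in (1) then have bounded operator norm. Since $T$ is constant, every scalar argument $g(\zeta)$ of every $\hat U_t$ is $\sigma n^{o(1)}$-Lipschitz in $\zeta$.

Let $\mathcal E_t$ be the event that
$$|g(z\zeta)-g(0)|\le\sqrt\sigma$$
for all complex $|z|\le1$ and all scalar arguments $g$ of $\hat U_1,\dots,\hat U_t$. This event is invariant under $\zeta\mapsto e^{i\vartheta}\zeta$. We show by induction that it has probability $1-n^{-\omega(1)}$. The event $\mathcal E_0$ is certain.

Let $g$ be an argument of $\hat U_t$. On $\mathcal E_{t-1}$, all earlier projections act as the identity, since $\sqrt\sigma<1/(2\Lambda)$. So $z\mapsto g(z\zeta)$ is holomorphic in the unit disk and continuous on its closure. The mean value property and rotation invariance give
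$$
\mathbb E_\zeta\big[(g(z\zeta)-g(0))\mathbf 1_{\mathcal E_{t-1}}\big]=0\qquad(|z|\le1).
$$
By the Lipschitz bound and Cauchy–Schwarz, the complementary event contributes $n^{-\omega(1)}$. Gaussian concentration now yields
$$\Pr\big[|g(z\zeta)-g(0)|>\sqrt\sigma/2\big]\le\exp(-n^{\delta-o(1)}).$$
Take a union bound over $g$ and an $n^{-2}$-net of the disk. Since $\|\zeta\|\le n$ with probability $1-n^{-\omega(1)}$, the Lipschitz bound extends the estimate to the whole disk. This completes the induction.

The same mean value argument applies to the output on $\mathcal E_{T+1}$. It gives $|\mathbb E_\zeta\hat h-h|=n^{-\omega(1)}$. Both outputs are bounded by $\Lambda$, so averaging over all graphs yields
$$\big|\mathbb E[S_Fh]-\mathbb E[S_F\operatorname{Re}\hat h]\big|=n^{-\omega(1)}. \tag{8}$$

*Step 2: the scores are small.* Condition on the edges meeting $Z$ and on the noise at the anchors. Let every other vertex publish its noisy second argument. All states are determined by these messages, so this is a local protocol on $V\setminus Z$ with positive Gaussian densities.

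Let $\xi_u$ be the real vector of the standard normals used at $u$ through round $t$. For a fixed transcript, deleting an edge $uv$ shifts the mean of the messages of $u$ by a vector $\sigma w_v$. The states are bounded, so
$$\|w_v\|\le\mu:=\frac{2\Lambda\sqrt{\Lambda T}}{\sigma\sqrt n}=n^{\delta-1/2+o(1)}.$$
The likelihood ratio for deleting $D'\subseteq N(u)$ is $\exp(\langle\xi_u,w\rangle-\|w\|^2/2)$, evaluated at $w=\sum_{v\in D'}w_v$. For $|D|=l\le k$, the score is a mixed finite difference of this function. Bounding it by the $l$th derivative gives
$$
|\Gamma_u^t[D]|\le C\mu^l(1+\|\xi_u\|)^l e^{k\mu\|\xi_u\|}.
$$
There are at most $n^l$ such sets $D$. Moreover, $\max_u\|\xi_u\|$ has mean $n^{o(1)}$ and Gaussian tails. Thus, the score bound is $B=n^{k\delta+o(1)}$.

*Step 3: copies meeting the anchors.* Split $\mathrm{sc}_F$ according to the set $X=\alpha^{-1}(Z)$ and the restriction $\beta=\alpha|_X$. There are at most $(\Lambda+1)^k$ choices. Let $I$ be the set of isolated vertices of $F-X$, and put $F'=F-X-I$. As in Proposition 9, it suffices to consider colorful maps from $F-X$ to $V\setminus Z$. Their sum factors as
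$$
\Big(\prod_{x\in I}\ \sum_{v\in V_x}\ \prod_{x'\in N_F(x)}\chi_{v\beta(x')}\Big)\cdot\sum_{\alpha\text{ colorful on }F'}c_\alpha\chi_\alpha.
$$
The first factor and the signs $c_\alpha$ depend only on edges meeting $Z$. The first factor has $L^2$ norm at most $n^{|I|/2}$. Apply Proposition 9 conditionally to the second factor, using Step 2 and $|\hat h|\le\Lambda$. If $F'$ is empty, use $|\hat h|\le\Lambda$ directly.

Since $|I|+a(F')=a(F-X)\le a(F)$, equation (8) gives
$$|\mathbb E[S_Fh]|\le n^{-f/2+k^2\delta+o(1)}.$$
As $\delta$ is arbitrary, this proves the correlation bound. The margin bound follows from Lemma 7(1) and $\sum_ic_i^2\le1$.

*Step 4: tightness.* Use (5) with $s=\eta=0$, fixed colors, and clipped outputs. A coordinate whose indicator fails is zero. Otherwise, take the images of $X$ as anchors, and put the colors and all factors involving anchors into the initial features.

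Divide each sum in (6), and each root sum, by $\sqrt n$. Keep only the root values in the last layer, absorbing the factors inside $X$ into one of them. The resulting network has the form (1), with polynomial updates of constant degree. Its states, centered sums, and root sums are multilinear polynomials in $\chi$ with coefficient norm at most one. By (2), all arguments lie in boxes of polylogarithmic size with probability $1-n^{-\omega(1)}$. Taking these boxes as the sets $K_t$, and clipping the output above its maximum on $K_{T+1}$, gives analytic MPNNs of polylogarithmic size. The estimates (7) prove the claim. ∎

### A.7 Finite samples and gradient descent

*Proof of Corollary 5.* Write $(\phi_i,S_i,y_i)$ for the embeddings, normalized signed counts, and labels of the examples. For a large constant $N_0$, with probability at least $0.95$, both labels occur and $N^{-1}\sum_i|S_i|\ge1/2$.

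Suppose that $\|w\|=1$ and $y_i(\langle w,\phi_i\rangle+b)\ge\lambda>0$ for all $i$. As both labels occur, $|b|\le R$. Multiplying by $|S_i|$ and averaging gives
$$
\frac\lambda2\le\Big\|\frac1N\sum_iS_i\phi_i\Big\|+R\,\Big|\frac1N\sum_iS_i\Big|.
$$
By Theorem 1, the right side has expectation at most $Rn^{-f/2+o(1)}+2R/\sqrt N$. Markov's inequality completes the proof. ∎

*Proof of Corollary 6.* A step changes $w$ only if $x=y\langle w,\phi\rangle<1$. It then increases $\|w\|^2$ by at most
$$
4\gamma(1-x)x+4\gamma^2R^2(1-x)^2\le2\gamma(1-x^2)\le R^{-2}.
$$
After $N$ steps, every iterate and every average of iterates therefore has norm at most $\sqrt N/R$. By Theorem 3(1), loss at most $1/4$ requires $\|w\|\ge n^{f/2-o(1)}/R$. This proves the lower bound.

For the upper bound, we use [24, Theorem 14.13]. For a convex, nonnegative, $\beta$-smooth loss and $\gamma\beta<1$, the averaged iterate $\bar w$ satisfies, for every $w^*$,
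$$
\mathbb E\,\mathcal L(\bar w)\le\frac1{1-\gamma\beta}\Big(\mathcal L(w^*)+\frac{\|w^*\|^2}{2\gamma N}\Big),
$$
where $\mathcal L$ is the population loss. Here, $\beta=2R^2$, and we take $\gamma=1/(4R^2)$. Appendix A.5 and Lemma 7(2) give $R=\operatorname{polylog} n$ and a vector $w^*$ with $\mathcal L(w^*)\le1/10$ and $\|w^*\|^2=O(n^f)$. The right side is at most $1/4$ once $N\ge80R^2\|w^*\|^2$. ∎
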